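\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\refitem}{\par\vspace{2.3mm}\noindent}
\allowdisplaybreaks

\begin{document}
\begin{center}
{\Large\bf A short proof of the validity of confidence bands for a regression function with missing responses}

\vspace{3mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Uniform confidence bands for a regression function $m(x)=E[Y|X=x]$ can be calibrated by a Gumbel limit even when $Y$ is missing at random and the selection probability is unknown. Al-Sharadqah and Mojirsheibani obtained this limit for an inversely weighted kernel estimator by combining Liero's theorem for complete data with a convergence rate of Mack and Silverman. We give a short direct proof that uses neither result, and no Hungarian-type approximation. One application of Bernstein's inequality controls all remainders, and Skorokhod's embedding turns the leading term into a stationary Gaussian process, whose maximum has a classical limit law. The proof needs no density for the response and allows a wider range of bandwidths. It also shows that the artificial noise in the estimator can be set to zero.
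\end{abstract}

\section{Introduction}
A confidence band describes the uncertainty in a whole regression curve, and its width is commonly chosen from the limit law of the maximal deviation of a kernel estimator. Bickel and Rosenblatt (1973) found such a law for density estimators. Johnston (1982) and Liero (1982) treated kernel regression, and H\"ardle (1989) treated M-smoothers. The usual proof in regression maps the data to the unit square by the transformation of Rosenblatt (1952) and applies the two-dimensional strong approximation of Tusn\'ady (1977). It then passes through several Gaussian processes until a stationary one is reached. Methods of wider scope were developed by Liu and Wu (2010) for time series and by Chernozhukov et al.\ (2014) for suprema of empirical processes.

\vspace{4mm}\noindent
We are concerned with samples in which some responses are absent. Let $(X_i,Y_i,\Delta_i)$, $i=1,\dots,n$, be independent and identically distributed (iid) copies of $(X,Y,\Delta)$, where $X$ and $Y$ are real and $\Delta$ is the indicator that $Y$ is observed. The response is assumed to be missing at random:
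\begin{equation}\label{MAR}
P\{\Delta=1\,|\,X,Y\}=P\{\Delta=1\,|\,X\}=:p(X).
\end{equation}
The target is $m(x)=E[Y|X=x]$. The function $p$, the density $f$ of $X$, and the variance $\sigma_0^2(x)=\mathrm{Var}(Y|X=x)$ are unknown. In this setting Al-Sharadqah and Mojirsheibani (2018, Theorem 2) derived a Gumbel limit for a kernel estimator with the inverse weights of Horvitz and Thompson (1952). They use Theorem B of Mack and Silverman (1982) to compare their estimator with the one based on the true $p$, and apply Liero's theorem to the latter. To meet the hypotheses of that theorem, they add continuous noise to the weighted responses and impose smoothness conditions on the resulting distribution. In the related problem of missing covariates, Cai et al.\ (2020) follow the Rosenblatt--Tusn\'ady route.

\vspace{4mm}\noindent
Our proof divides each residual by $\sqrt{f(X_i)\sigma^2(X_i)}$ \emph{before} any Gaussian approximation is made, where $\sigma^2$ is the conditional variance of the weighted response. Summed in increasing order of the $X_i$, the rescaled residuals have exactly the covariance of a Brownian motion. A one-dimensional embedding therefore suffices, and the Gaussian process it produces is already stationary.

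\vspace{4mm}\noindent
The individual devices are known. Bhattacharya (1974) applied Skorokhod's embedding to responses ordered by their covariates, and Neumann and Kreiss (1998) used a more elaborate embedding to justify bootstrap bands in autoregression. We pass from partial sums to kernel sums by integration by parts, as Bickel and Rosenblatt (1973) did. The observation that a larger bandwidth for $p$ makes its estimation error harmless is taken from Al-Sharadqah and Mojirsheibani (2018). Our contribution is to combine these devices into a short proof of the whole result.

\vspace{4mm}\noindent
Section \ref{tools} states the results that we quote. The main result is Theorem \ref{main} in Section \ref{est}, and the Appendix contains its proof.

\section{Main results}
\subsection{Preliminaries and background tools}\label{tools}
Our assumptions are lettered as in Al-Sharadqah and Mojirsheibani (2018), and each is implied by the assumption with the same letter there. No version of their Assumption (D) is needed.

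\vspace{3mm}\noindent
{\bf Assumption (A).} $Y$ is bounded.

\vspace{3mm}\noindent
{\bf Assumption (B).} $X$ has a density $f$, and $f>0$ on $[0,1]$.

\vspace{3mm}\noindent
{\bf Assumption (C).} Each of $m$, $f$, $\sigma_0^2$ has two bounded derivatives in a neighborhood of $[0,1]$, and $\sigma_0^2>0$ on $[0,1]$.

\vspace{3mm}\noindent
{\bf Assumption (E).} The kernel $K$ is a probability density with mean zero. It is continuously differentiable on an interval $[-A,A]$ and vanishes elsewhere. Jumps at $\pm A$ are allowed.

\vspace{3mm}\noindent
Put
\[
c_K=\int K^2,\qquad C_1=\frac{K^2(A)+K^2(-A)}{2c_K},\qquad C_2=\frac1{2c_K}\int_{-A}^A (K')^2 .
\]
Besides basic properties of Brownian motion, we use three classical results.

\vspace{3mm}\noindent
{\it Bernstein's inequality} (Boucheron et al.\ 2013, Theorem 2.10). If $\xi_1,\dots,\xi_n$ are iid and $E|\xi_1|^k\le \frac12k!\,w\,a^{k-2}$ for some $w,a>0$ and all integers $k\ge2$, then
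\[
P\Big\{\Big|\sum_{i=1}^n(\xi_i-E\xi_i)\Big|\ge\sqrt{2nwt}+at\Big\}\le2e^{-t},\qquad t>0.
\]

\noindent
{\it Skorokhod's embedding} (Kallenberg 2002, Chapter 14). For every mean-zero law $\mu$ on $[-L,L]$ there is a random pair $-L\le U\le0\le U'\le L$, whose law depends measurably on $\mu$, with the following property. If $B$ is an independent standard Brownian motion and $\tau$ is its hitting time of $\{U,U'\}$, then $B(\tau)$ has law $\mu$ and $E\tau=\int z^2\mu(dz)$.

\vspace{3mm}\noindent
The third result concerns Gaussian maxima. It goes back to Pickands (1969) and Bickel and Rosenblatt (1973, Appendix A). The form below follows from Seleznjev (1991), restated as Theorem A(iv) in Tan et al.\ (2012), by rescaling time and inserting the Pickands constants $H_1=1$ and $H_2=\pi^{-1/2}$.

\begin{thm}\label{gauss}
Let $G$ be a centered stationary Gaussian process with continuous paths. Suppose that its covariance $R$ has bounded support, that $|R(t)|<1$ for $t\ne0$, and that $R(t)=1-\kappa|t|^\nu+o(|t|^\nu)$ as $t\to0$, where $\kappa>0$ and $\nu\in\{1,2\}$. Put $a_T=\sqrt{2\log T}$ and
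\[
b_T(\nu,\kappa)=a_T+\frac1{a_T}\times
\begin{cases}
\log(\kappa/\sqrt\pi)+\frac12\log\log T,&\nu=1,\\[1mm]
\frac12\log\big(\kappa/(2\pi^2)\big),&\nu=2.
\end{cases}
\]
Then for every real $y$, as $T\to\infty$,
\[
P\Big\{a_T\Big(\sup_{0\le t\le T}|G(t)|-b_T(\nu,\kappa)\Big)\le y\Big\}\to\exp(-2e^{-y}).
\]
\end{thm}

\subsection{The estimator and its maximal deviation}\label{est}
The estimator of Al-Sharadqah and Mojirsheibani (2018) involves two bandwidths $h_n,\lambda_n$ and auxiliary variables $\epsilon_1,\dots,\epsilon_n$. The estimated selection probability and the weighted responses are
\[
\widehat p_n(x)=\frac{\sum_i(\Delta_i+\epsilon_i)K((x-X_i)/\lambda_n)}{\sum_iK((x-X_i)/\lambda_n)},
\qquad
\widehat Y_i=\frac{\Delta_iY_i}{\widehat p_n(X_i)}+\epsilon_i .
\]
Sums run over $i=1,\dots,n$, and a quotient with zero denominator is read as zero. With $K_x(t)=K((x-t)/h_n)$, define
\begin{gather*}
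\widehat f_n(x)=\frac1{nh_n}\sum_iK_x(X_i),\qquad
\widehat m_n(x)=\frac{\sum_i\widehat Y_iK_x(X_i)}{\sum_iK_x(X_i)},\\
\widehat\sigma_n^2(x)=\frac{\sum_i\widehat Y_i^2K_x(X_i)}{\sum_iK_x(X_i)}-\widehat m_n^2(x).
\end{gather*}

\noindent
{\bf Assumption (F).} The function $p$ in (\ref{MAR}) has two bounded derivatives in a neighborhood of $[0,1]$, and $p>0$ on $[0,1]$.

\vspace{3mm}\noindent
{\bf Assumption (G).} The $\epsilon_i$ are iid copies of a bounded mean-zero variable $\epsilon$, drawn independently of the data. The choice $\epsilon\equiv0$ is allowed.

\begin{thm}\label{main}
Assume (\ref{MAR}), (A)--(C) and (E)--(G). Let $h_n=n^{-\delta}$ and $\lambda_n=n^{-\beta}$, where $1/5<\beta<\delta<1/2$. Put $d_n=b_{n^\delta}(1,C_1)$ if $C_1>0$, and $d_n=b_{n^\delta}(2,C_2)$ if $C_1=0$. Then for every real $y$, as $n\to\infty$,
\[
P\Bigg\{\sqrt{2\delta\log n}\Bigg(\sqrt{\frac{nh_n}{c_K}}\sup_{x\in[0,1]}
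\sqrt{\frac{\widehat f_n(x)}{\widehat\sigma_n^2(x)}}\,\big|\widehat m_n(x)-m(x)\big|-d_n\Bigg)\le y\Bigg\}
\to e^{-2e^{-y}}.
\]
\end{thm}

\noindent
In particular, with $y_\alpha=-\log\big(-\frac12\log(1-\alpha)\big)$, the band
\[
\widehat m_n(x)\pm\bigg(\frac{c_K\,\widehat\sigma_n^2(x)}{nh_n\widehat f_n(x)}\bigg)^{1/2}
\bigg(d_n+\frac{y_\alpha}{\sqrt{2\delta\log n}}\bigg)
\]
covers $m$ on all of $[0,1]$ with probability tending to $1-\alpha$.

\begin{rem}
Theorem \ref{main} contains Theorem 2 of Al-Sharadqah and Mojirsheibani (2018), with the same statistic and the same constants. Their statement also asks for $\delta<1/3$, a symmetric kernel, densities for $(X,Y)$ and $\epsilon$, and a regularity condition (D$'$). Their simulations indicated that one may take $\epsilon\equiv0$, and Theorem \ref{main} proves this. The case $p\equiv1$, $\epsilon\equiv0$ gives Liero's theorem as they quote it.
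\end{rem}

\begin{rem}
Removing (D$'$) matters even when noise is added. That condition makes the conditional quantile function of $Y^*=\Delta Y/p(X)+\epsilon$ Lipschitz. This is impossible if $(X,Y)$ has a density and $\epsilon$ has a bounded density, such as a uniform one. Indeed, condition on $X=x$, and let $y_1$ and $e_1$ be the upper endpoints of the supports of $Y$ and $\epsilon$. Changing the signs of both variables if necessary, assume $y_1>0$. The upper endpoint for $Y^*$ is $y^*=y_1/p(x)+e_1$, and as $t\downarrow0$,
\[
P\{Y^*>y^*-t\,|\,X=x\}\le P\{Y>y_1-t\,|\,X=x\}\,P\{\epsilon>e_1-t\}=o(t).
\]
A Lipschitz quantile function would keep the left side above a positive multiple of $t$.
\end{rem}

\section{Concluding remarks}
The proof reduces the statistic to a Gaussian maximum by means of one estimate and one coupling. The estimate, (\ref{basic}) below, controls $\widehat f_n$, $\widehat p_n$, $\widehat\sigma_n^2$, the linearization errors, and the random clock of the embedding. With it, the comparisons that fill the first two steps of the original proof take one paragraph. The coupling, (\ref{couple}) below, uses only the boundedness and the first two conditional moments of the residuals. This is why the atom of $\Delta Y/p(X)$ at zero, which prompted the artificial noise, causes no difficulty. The estimator is unchanged, so we refer to Al-Sharadqah and Mojirsheibani (2018, Section 3) for numerical results.

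\section{Appendix: Proof of Theorem \ref{main}}
Write $h=h_n$, $\lambda=\lambda_n$ and $r_b=\sqrt{\log n/(nb)}$. Choose $\rho>0$ so that on $J=[-2\rho,1+2\rho]$ the smoothness assumptions hold and $f,p,\sigma_0^2$ are bounded away from zero. Put $J_0=[-\rho,1+\rho]$, and let $n$ be so large that $Ah<A\lambda<\rho$. We call a term \emph{negligible} if it is $O_p(n^{-\eta})$ for some $\eta>0$, uniformly in $x\in[0,1]$.

For $X\in J$ let $Y^*=\Delta Y/p(X)+\epsilon$. By (\ref{MAR}) and (G), its conditional mean is $m$ and its conditional variance is
\[
\sigma^2=(\sigma_0^2+m^2)/p-m^2+E\epsilon^2\ \ge\ \sigma_0^2 .
\]
Thus $\sigma^2$ and $s=\sqrt{f\sigma^2}$ are bounded away from zero and have two bounded derivatives on $J$. Put $\zeta=(Y^*-m(X))/s(X)$ for $X\in J$, and $Y^*=\zeta=0$ otherwise. Then, for a constant $L$,
\begin{equation}\label{zeta}
|\zeta|\le L,\qquad E[\zeta|X]=0,\qquad E[\zeta^2|X=t]=1/f(t)\quad(t\in J).
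\end{equation}

\vspace{3mm}\noindent
{\bf STEP 1. A uniform bound.} Let $(X_i,V_i)$ be iid copies of $(X,V)$, where $E[e^{c|V|}\,|\,X]\le C$ for some constants $c,C>0$, and let $\ell=\ell_n\ge(\log n)/n$. Consider all functions $g$ that are continuously differentiable on some interval $[u,v]\subset J$ of length at most $\ell$ and vanish elsewhere. Put $\|g\|=|g(v)|+\int_u^v|g'|$. We claim that, uniformly in $g$,
\begin{equation}\label{basic}
\Big|\sum_iV_i\,g(X_i)-nE[Vg(X)]\Big|\le\|g\|\cdot O_p\big(\sqrt{n\ell\log n}\,\big).
\end{equation}
Since
\begin{equation}\label{parts}
g=g(v)\,\ind_{[u,v]}-\int_u^vg'(z)\,\ind_{[u,z]}\,dz,
\end{equation}
it suffices to treat indicators of closed intervals $I\subset J$ with $|I|\le\ell$. Splitting $V$ into its positive and negative parts, we may take $V\ge0$.

Cut $J$ into $n$ equal pieces. Each $I$ lies between two intervals with endpoints on this grid (the inner one possibly empty) whose lengths differ by at most $2|J|/n$. The sum in (\ref{basic}) is monotone in $I$, and its expectations for these two intervals differ by $O(1)$. So we need only consider grid intervals $I$ of length $O(\ell)$. For these,
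\[
E[V^k\ind_I(X)]\le Ck!\,c^{-k}|I|\sup_Jf,
\]
and Bernstein's inequality applies with $w=O(\ell)$, $a=1/c$ and $t=3\log n$. It bounds the deviation by a constant times $\sqrt{n\ell\log n}$, except with probability $2n^{-3}$. There are at most $(n+1)^2$ grid intervals, so (\ref{basic}) follows.

\vspace{4mm}\noindent
{\bf STEP 2. Linearization.} Let $V$ be bounded, suppose $q(x)=E[V|X=x]$ has two bounded derivatives on $J$, and let $b\in\{h,\lambda\}$. Then, uniformly in $x\in J_0$,
\begin{equation}\label{avg}
\frac1{nb}\sum_iV_i\,K\Big(\frac{x-X_i}b\Big)=q(x)f(x)+O_p(r_b).
\end{equation}
Indeed, (\ref{basic}) applies with $\ell=2Ab$ and the constant $\|g\|=K(-A)+\int_{-A}^A|K'|$, while the bias is $O(b^2)=o(r_b)$ because $K$ has mean zero and $nb^5\to0$.

Taking $b=\lambda$ and $V=1,\ \Delta+\epsilon$ gives $\widehat p_n=p+O_p(r_\lambda)$ uniformly on $J_0$. Hence
\begin{equation}\label{plug}
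\max_{i:\,X_i\in J_0}|\widehat Y_i-Y_i^*|=O_p(r_\lambda).
\end{equation}
From now on all bounds are uniform in $x\in[0,1]$, and only indices with $X_i\in J_0$ receive weight. By (\ref{plug}), replacing $\widehat Y_i$ by the bounded variables $Y_i^*$ changes the weighted averages in $\widehat m_n$ and $\widehat\sigma_n^2$ by $O_p(r_\lambda)$. Since $r_\lambda\le r_h$, (\ref{avg}) with $b=h$ and $V=1,\ Y^*,\ (Y^*)^2$ gives
\begin{equation}\label{stud}
\widehat f_n=f+O_p(r_h),\qquad\widehat\sigma_n^2=\sigma^2+O_p(r_h).
\end{equation}

The definition of $\zeta_i$ yields the identity
\begin{align*}
\widehat f_n(x)\big(\widehat m_n(x)-m(x)\big)=\frac1{nh}\sum_i\Big[&s(x)\zeta_i+(\widehat Y_i-Y_i^*)+\big(m(X_i)-m(x)\big)\\
&+\big(s(X_i)-s(x)\big)\zeta_i\Big]K_x(X_i).
\end{align*}
The second term contributes $O_p(r_\lambda)$, by (\ref{plug}) and (\ref{stud}). The contribution of the third has mean $O(h^2)$, by Taylor's formula, and that of the fourth has mean zero. Both are within $O_p(hr_h)$ of their means by (\ref{basic}), because $\|g\|=O(h)$ for $g=(m-m(x))K_x$ and for $g=(s-s(x))K_x$. Now put
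\begin{align*}
D_n(x)&=\sqrt{\frac{nh\,\widehat f_n(x)}{c_K\,\widehat\sigma_n^2(x)}}\,\big(\widehat m_n(x)-m(x)\big),\\
M_n(x)&=\frac1{\sqrt{c_Knh}}\sum_i\zeta_iK_x(X_i).
\end{align*}
We have $M_n=O_p(\sqrt{\log n})$ by (\ref{basic}), and $(\widehat f_n\widehat\sigma_n^2)^{1/2}=s\,(1+O_p(r_h))$ by (\ref{stud}). Dividing the identity by the latter quantity, we obtain
\begin{equation}\label{lin}
D_n-M_n=O_p\Big(r_h\sqrt{\log n}+\sqrt{nh}\,\big(r_\lambda+h^2+hr_h\big)\Big).
\end{equation}
This is negligible, since $\beta<\delta$ and $1/5<\delta<1$.

\vspace{4mm}\noindent
{\bf STEP 3. Embedding.} The law of $M_n$ depends only on that of the pairs $(X_i,\zeta_i)$, so we may construct these pairs as follows. Take iid triples $(X_i,U_i,U_i')$ in which, given $X_i=t$, the pair $(U_i,U_i')$ is Skorokhod's pair for the law of $\zeta$ given $X=t$. Let $B$ be an independent Brownian motion. Visit the indices in increasing order of $X_i$. At index $i$, run $B$ on from the previous stopping time until its increment hits $\{U_i,U_i'\}$. Call this increment $\zeta_i$ and the time spent $\tau_i$.

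Given all the triples, the strong Markov property makes the pairs $(\zeta_i,\tau_i)$ independent, and the law of the $i$th pair is determined by $(U_i,U_i')$ alone. Hence the $(X_i,\zeta_i,\tau_i)$ are iid, and $(X_i,\zeta_i)$ has the required law. Given $X_i$, the time $\tau_i$ is stochastically bounded by the exit time of $B$ from $(-L,L)$, which has an exponential moment. By (\ref{zeta}), $E[\tau_i|X_i]=1/f(X_i)$ if $X_i\in J$, and $\tau_i=0$ otherwise. So (\ref{basic}), with $V_i=\tau_i$ and $\ell=|J|$, gives
\[
\theta_n(t):=\frac1n\sum_{X_i\le t}\tau_i=t+2\rho+O_p\big(\sqrt{(\log n)/n}\,\big)\quad\text{uniformly in }t\in J.
\]

Let $B_n(u)=n^{-1/2}B(nu)$ and $W(t)=B_n(t+2\rho)$. By construction, $n^{-1/2}\sum_{X_i\le t}\zeta_i=B_n(\theta_n(t))$. Fix $\gamma\in(\delta,1/2)$. The $\gamma$-H\"older constant of the Brownian motion $B_n$ on $[0,|J|+1]$ is almost surely finite, and its law does not depend on $n$. Therefore
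\begin{equation}\label{couple}
e_n:=\sup_{t\in J}\Big|n^{-1/2}\sum_{X_i\le t}\zeta_i-W(t)\Big|=O_p\Big(\big((\log n)/n\big)^{\gamma/2}\Big).
\end{equation}
As $W$ is continuous, the normalized sum over any closed subinterval of $J_0$ is within $2e_n$ of the increment of $W$ over that interval. By (\ref{parts}) with $g=K_x$,
\begin{equation}\label{wiener}
\Big|M_n(x)-\frac1{\sqrt{c_Kh}}\int K_x\,dW\Big|\le\frac{2\|K_x\|\,e_n}{\sqrt{c_Kh}}.
\end{equation}
This is negligible, since $\gamma>\delta$.

\vspace{4mm}\noindent
{\bf STEP 4. The limit.} By Brownian scaling, the Gaussian process in (\ref{wiener}) has the law of $G(x/h)$, $x\in[0,1]$, where $G$ is centered and stationary with covariance $R(t)=c_K^{-1}\int K(u)K(u+t)\,du$. Its paths are continuous by (\ref{parts}). The function $R$ has bounded support, and $0\le R(t)<1$ for $t\ne0$ by the Cauchy--Schwarz inequality. For $0<t<2A$,
\[
2c_K\big(1-R(t)\big)=\int_{-A}^{-A+t}K^2+\int_{A-t}^AK^2+\int_{-A}^{A-t}\big(K(u+t)-K(u)\big)^2du .
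\]
As $t\downarrow0$, the last integral is $2c_KC_2t^2+o(t^2)$. The first two add up to $2c_KC_1t+o(t)$, and to $O(t^3)$ if $C_1=0$, in which case $C_2>0$. So Theorem \ref{gauss} applies with $(\nu,\kappa)=(1,C_1)$ if $C_1>0$, and with $(\nu,\kappa)=(2,C_2)$ otherwise. For $T=1/h=n^\delta$ its norming constants are $\sqrt{2\delta\log n}$ and $d_n$.

A negligible term still tends to zero in probability after multiplication by $\sqrt{\log n}$. By Slutsky's theorem, the limit law passes from $\sup_{[0,1/h]}|G|$ to $\sup_{[0,1]}|M_n|$ through (\ref{wiener}), and then to $\sup_{[0,1]}|D_n|$ through (\ref{lin}). This proves Theorem \ref{main}. \hfill$\Box$

\vspace{12mm}\noindent
{\Large\bf References}

\refitem Al-Sharadqah, A., Mojirsheibani, M.: A simple approach to construct confidence bands for a regression function with incomplete data. arXiv:1812.03150 (2018)

\refitem Bhattacharya, P.K.: Convergence of sample paths of normalized sums of induced order statistics. Ann. Statist. 2, 1034--1039 (1974)

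\refitem Bickel, P.J., Rosenblatt, M.: On some global measures of the deviations of density function estimates. Ann. Statist. 1, 1071--1095 (1973)

\refitem Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press (2013)

\refitem Cai, L., Gu, L., Wang, Q., Wang, S.: Simultaneous confidence bands for nonparametric regression with partially missing covariates. arXiv:2003.00117 (2020)

\refitem Chernozhukov, V., Chetverikov, D., Kato, K.: Gaussian approximation of suprema of empirical processes. Ann. Statist. 42, 1564--1597 (2014)

\refitem H\"ardle, W.: Asymptotic maximal deviation of M-smoothers. J. Multivariate Anal. 29, 163--179 (1989)

\refitem Horvitz, D.G., Thompson, D.J.: A generalization of sampling without replacement from a finite universe. J. Amer. Statist. Assoc. 47, 663--685 (1952)

\refitem Johnston, G.J.: Probabilities of maximal deviations for nonparametric regression function estimates. J. Multivariate Anal. 12, 402--414 (1982)

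\refitem Kallenberg, O.: Foundations of Modern Probability, 2nd edn. Springer, New York (2002)

\refitem Liero, H.: On the maximal deviation of the kernel regression function estimate. Math. Operationsforsch. Statist. Ser. Statist. 13, 171--182 (1982)

\refitem Liu, W., Wu, W.B.: Simultaneous nonparametric inference of time series. Ann. Statist. 38, 2388--2421 (2010)

\refitem Mack, Y.P., Silverman, B.W.: Weak and strong uniform consistency of kernel regression estimates. Z. Wahrsch. Verw. Gebiete 61, 405--415 (1982)

\refitem Neumann, M.H., Kreiss, J.-P.: Regression-type inference in nonparametric autoregression. Ann. Statist. 26, 1570--1613 (1998)

\refitem Pickands, J.: Asymptotic properties of the maximum in a stationary Gaussian process. Trans. Amer. Math. Soc. 145, 75--86 (1969)

\refitem Rosenblatt, M.: Remarks on a multivariate transformation. Ann. Math. Statist. 23, 470--472 (1952)

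\refitem Seleznjev, O.V.: Limit theorems for maxima and crossings of a sequence of Gaussian processes and approximation of random processes. J. Appl. Probab. 28, 17--32 (1991)

\refitem Tan, Z., Hashorva, E., Peng, Z.: Asymptotics of maxima of strongly dependent Gaussian processes. J. Appl. Probab. 49, 1106--1118 (2012); arXiv:1404.5736

\refitem Tusn\'ady, G.: A remark on the approximation of the sample df in the multidimensional case. Period. Math. Hungar. 8, 53--55 (1977)

\end{document}
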